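\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ball}{\mathsf{B}}
\newcommand{\xout}{x^{\mathsf{output}}}

\title{CONVEY: Moving Samples Breaks the Communication Barrier\\ in Decentralized Nonconvex Finite-Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DESTRESS and its successors find an $\epsilon$-approximate stationary point of a nonconvex finite sum over a network with an optimal number of sample gradients and about $(1-\alpha)^{-1/2}/\epsilon$ communication rounds, where $\alpha$ is the mixing rate. Matching lower bounds are known. They assume that a sample is evaluated only by its owner, although a sample is often no longer than the gradient that is sent in its place. We show that the complexity changes polynomially without this assumption. Adding one sample to each message reduces the network factor to $(1-\alpha)^{-1/4}$, up to logarithms, for every graph and every placement of the data. The total gradient complexity remains optimal, and no agent accumulates data. On paths, two-dimensional grids and dense Erd\H{o}s--R\'enyi graphs with $n$ agents, the $\epsilon$-dependent number of rounds falls by a factor of about $\sqrt n$; on grids it becomes independent of the network size up to logarithms. We also prove a lower bound for all randomized black-box protocols with bounded states, whatever their messages encode. The bounds match up to constants on paths, and up to logarithms on the other two topologies and on every vertex-transitive graph.
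\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents that jointly solve the empirical risk minimization problem
\[
\min_{x\in\R^d}\ f(x):=\frac1N\sum_{z\in\cM}\ell(x;z),
\]
where the loss $\ell(\cdot;z)$ is $L$-smooth and may be nonconvex. The dataset $\cM$ is split arbitrarily into lists $\cM_1,\dots,\cM_n$ of $m=N/n$ samples. Agent $i$ owns $\cM_i$ and talks to its neighbors in a connected undirected graph $\cG$ of diameter $D$. The goal is a point with $\|\nabla f(x)\|^2\le\epsilon$. If $\Delta$ bounds the initial optimality gap, gradient descent needs of the order of
\[
\Gamma:=L\Delta/\epsilon
\]
steps. How much computation and communication does each step cost on a network?

Li, Li and Chi \cite{LLC} showed that the network need not cost any computation. Their algorithm DESTRESS makes $O(N+\sqrt N\,\Gamma)$ incremental first-order oracle (IFO) calls in total, which is optimal even on one machine \cite{PTJ}. It uses $\widetilde O((\sqrt N+\Gamma)/\sqrt{1-\alpha})$ rounds, where $\alpha$ is the mixing rate. DEAREST \cite{LY} reduced this to $\widetilde O(\Gamma/\sqrt{1-\alpha})$, which meets the lower bounds of \cite{LD,YHC}. The problem therefore appears closed.

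Those lower bounds let agent $i$ query only its own local objective. Bandwidth does not impose this restriction. All agents use the same loss, and the sample $z$ is just a vector. In the logistic regression experiment of \cite{LLC}, a sample is as long as a gradient. In their neural network experiment it is more than sixty times shorter. Gathering the whole dataset at one agent is too expensive, but sending one sample along with a gradient is cheap. Moreover, a gradient goes stale while it crosses the network, and a sample does not. We ask what the round complexity is when only the \emph{size} of messages and working memories is limited.

\subsection{Our contributions}

We introduce CONVEY, which streams random samples toward a leader, evaluates each of them once and discards it. Let $B\le m$ be the number of samples that an agent may carry from one round to the next.
\begin{itemize}
\item \textbf{Every network.} CONVEY makes $O(N+\sqrt N\,\Gamma)$ IFO calls and takes
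\[
O\Big(D+\sqrt{D/B}\;\Gamma\Big)=\widetilde O\Big(\frac1{(1-\alpha)^{1/2}}+\frac{\Gamma}{\sqrt B\,(1-\alpha)^{1/4}}\Big)
\]
rounds (Theorem~\ref{thm:tree}). The exponent of the spectral gap is halved already for $B=1$.

\item \textbf{Networks with many routes.} A multiscale schedule does better (Theorem~\ref{thm:multi}). On every vertex-transitive graph it takes $\widetilde O(D+\chi\Gamma/\sqrt B)$ rounds. Here $\chi$ is essentially the maximum of $r/\sqrt{V(r)}$, and $V(r)$ is the size of a ball of radius $r$. For bounded degrees and up to a logarithm, this replaces
\[
\Big(\max_{i\ge2}\frac1{1-\lambda_i}\Big)^{1/2}\qquad\text{by}\qquad\Big(\frac1n\sum_{i\ge2}\frac1{1-\lambda_i}\Big)^{1/2},
\]
where $\lambda_i$ are the eigenvalues of the uniform mixing matrix (Proposition~\ref{prop:routes}).

\item \textbf{A lower bound for arbitrary messages.} On every graph, every randomized black-box protocol whose states are no longer than $B$ samples needs $\Omega(D+\chi\Gamma/\sqrt B)$ rounds (Theorem~\ref{thm:lower}). There is no span assumption. States may contain gradients, samples, sketches or any other encoding.
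\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & Erd\H{o}s--R\'enyi graph & 2-D grid graph & Path graph\\
\midrule
DESTRESS \cite{LLC} & $\sqrt{mn}+\Gamma$ & $\sqrt m\,n+\sqrt n\,\Gamma$ & $\sqrt{mn^3}+n\Gamma$\\
DEAREST \cite{LY} & $\Gamma$ & $\sqrt n\,\Gamma$ & $n\Gamma$\\
CONVEY (this paper) & $1+\Gamma/\sqrt n$ & $\sqrt n+\Gamma$ & $n+\sqrt n\,\Gamma$\\
Lower bound (this paper) & $1+\Gamma/\sqrt n$ & $\sqrt n+\Gamma$ & $n+\sqrt n\,\Gamma$\\
\bottomrule
\end{tabular}
\caption{Communication rounds when samples, messages and working memories have $\widetilde\Theta(d)$ bits. Constants and logarithms are omitted. The Erd\H{o}s--R\'enyi graph has constant edge probability. All three algorithms make $O(N+\sqrt N\,\Gamma)$ IFO calls in total, and only CONVEY moves samples.}
\label{tab}
\end{table}

\paragraph{Comparisons with existing algorithms.}
Table~\ref{tab} treats the three topologies used in \cite{LLC}. On each of them the $\epsilon$-dependent term improves by a factor $\sqrt n$, and no further polynomial improvement is possible. The gain has costs. Raw samples leave their owners, so CONVEY does not apply where this is forbidden. It also uses knowledge of the graph and a shared random seed, and agents near the leader may compute more than the others.

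\subsection{Additional related works}

\paragraph{Recursive gradient methods.}
We use the recursive estimator of SARAH \cite{NLST} with the normalized steps of SPIDER \cite{FLLZ}. Nested reference points come from SNVRG \cite{ZXG}, and dyadic versions appear in private optimization \cite{AFKT,ABG}. The estimator is therefore not new. Our contribution is to match its time scales with distance scales in the network. D-GET \cite{SLH} and GT-SARAH \cite{XKK} are earlier decentralized recursive methods.

\paragraph{Moving data.}
The closest idea is due to Lee, Lin, Ma and Yang \cite{LLMY}. For strongly convex problems with a server, they give each machine extra random samples in advance, which pay for local variance-reduced steps. The allocation must cover the whole run, and there is no network geometry. Data sharing has also been used to reduce heterogeneity in federated learning \cite{ZLL} and to avoid sending Hessians \cite{ANR}. Tyurin \cite{Tyu} allows general routing under bandwidth limits, but in the heterogeneous setting each oracle stays with its worker.

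\paragraph{Lower bounds.}
Our hard function adapts the dense weak hiding construction of Peng, Tang and Jia \cite{PTJ}, which spreads each direction of a chain \cite{CDHS} over many components. We take the threshold gate and the bounded radial map from these works. Following the causal past of a query is in the spirit of \cite{WWS}. To handle arbitrary encodings we use an incompressibility argument of the kind developed for memory-bound functions \cite{DNW} and massively parallel computation \cite{CHS}.

\subsection{Paper organization and notation}

Section~\ref{sec:alg} gives the model and the algorithm, Section~\ref{sec:main} states the results, and Section~\ref{sec:end} concludes. The proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm and $\ball(i,r)$ for the set of agents within distance $r$ of $i$. The vector $[x]_\mu$ is $x$ with every coordinate rounded toward zero to a multiple of $\mu$. The letters $c$ and $C$ denote positive absolute constants, and $\widetilde O$ hides logarithmic factors.

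\section{Preliminaries and Proposed Algorithm}\label{sec:alg}

\subsection{Preliminaries}

\paragraph{Protocols.}
A sample is a string of $\kappa$ bits, and the dataset may contain repetitions. The loss is a black box available to every agent: an IFO call maps any pair $(x,z)$ to $\ell(x;z)$ and $\nabla\ell(x;z)$. The agents know $\cG$ and the problem parameters, and they share a clock and a random seed.

\begin{definition}[$M$-bit protocol]
Each agent has a state of $M$ bits, initially zero. In each round it reads its own data, its own state and the states of its neighbors. It then performs any computation, including adaptive IFO calls, and overwrites its state. In the last round a designated agent outputs $\xout$. The protocol \emph{succeeds} if $\|\nabla f(\xout)\|^2\le\epsilon$.
\end{definition}

As in gossip methods, the state serves both as working memory and as message.

\paragraph{Mixing.}
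Following \cite{LLC}, a mixing matrix $W$ has unit row and column sums and vanishes on pairs of distinct nonadjacent agents. Its mixing rate is $\alpha=\|W-\frac1n\mathbf 1\mathbf 1^\top\|_{\mathsf{op}}<1$. The argument of \cite{CFM} gives
\begin{equation}\label{eq:diam}
D=O\big(\log n/\sqrt{1-\alpha}\big).
\end{equation}
Indeed, a Chebyshev polynomial $P$ of this degree has $P(1)=1$ and $|P|<1/n$ on $[-\alpha,\alpha]$. All entries of $P((W+W^\top)/2)$ are then positive, so $D\le\deg P$.

\paragraph{Volume growth and routings.}
Our lower bound is expressed through
\begin{equation}\label{eq:chi}
V(r)=\max_i|\ball(i,r)|,\qquad \chi=\max\Big\{\frac r{\sqrt{V(r)}}:\ r\in\{1,2,\dots\},\ V(r-1)\le\frac n2\Big\}.
\end{equation}
Our second upper bound depends on how fast samples can be brought close to a leader $o$. Put $U_r=\ball(o,r-1)$. A \emph{walk} is a sequence of agents in which consecutive terms are equal or adjacent.

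\begin{definition}[$(\psi,\Lambda)$-routing]
A $(\psi,\Lambda)$-routing consists of a leader $o$ and, for each integer $1\le r\le D$, a distribution on walks of length at most $\Lambda$. The walk starts at a uniformly random agent, ends in $U_r$, and visits each agent outside $U_r$ at most $\psi^2/r$ times in expectation.
\end{definition}

For $r>D$ the set $U_r$ contains every agent, and we use walks of length zero.

\subsection{The CONVEY algorithm}

Set
\[
J=\Big\lceil\tfrac12\log_2N\Big\rceil,\quad \eta=\frac{\sqrt\epsilon}{120L},\quad T=\Big\lceil\frac\Delta{L\eta^2}\Big\rceil,\quad \mu=\frac{L\eta}{4N\sqrt d},\quad \nu=\frac\eta{2\sqrt d}.
\]
The \emph{level} of step $t$ is the largest $j\le J$ such that $2^j$ divides $t$. A step of level $j<J$ uses $b_j=4^jw_j$ samples, where the positive integers $w_j$ satisfy
\begin{equation}\label{eq:w}
w_j\le(J-j)^2,\qquad\sum_{j<J}1/w_j\le4.
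\end{equation}

\begin{algorithm}[h]
\caption{CONVEY, as seen by the leader}\label{alg}
\begin{algorithmic}[1]
\STATE Set $x_0=0$.
\FOR{$t=0,\dots,T-1$, with $j$ the level of $t$}
\IF{$j=J$}
\STATE $v_t=\sum_{z\in\cM}\big[\nabla\ell(x_t;z)/N\big]_\mu$.
\ELSE
\STATE Let $\cZ_t$ be $b_j$ independent uniform draws from $\cM$, with indices given by the seed.
\STATE $v_t=v_{t-2^j}+\sum_{z\in\cZ_t}\big[\big(\nabla\ell(x_t;z)-\nabla\ell(x_{t-2^j};z)\big)/b_j\big]_\mu$.
\ENDIF
\STATE $x_{t+1}=x_t-\big[\eta v_t/\|v_t\|\big]_\nu$, with $x_{t+1}=x_t$ if $v_t=0$.
\ENDFOR
\STATE Output $x_t$ for an independent uniform $t\in\{0,\dots,T-1\}$, drawn in advance.
\end{algorithmic}
\end{algorithm}

The batches do not depend on the iterates, so a sample can leave its owner long before the points at which it will be evaluated are known. It remains to decide where each batch is evaluated. We use two schedules.
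\begin{enumerate}
\item In the \emph{tree schedule}, batches of size up to about $BD$ travel to the leader along a tree. Larger batches are evaluated by their owners. The leader then waits for a round trip through the network only once in about $\sqrt{BD}$ steps.
\item In the \emph{multiscale schedule}, a batch of level $j$ travels only until it enters a ball around the leader, of radius proportional to $2^j$. Large batches use large balls, which have a large capacity. Small batches are needed often, and use small balls, which have a small latency.
\end{enumerate}

\section{Performance Guarantees}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{as:1}
For every $z$, the gradient of $\ell(\cdot;z)$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded gap]\label{as:2}
We have $f(0)-\inf f\le\Delta$.
\end{assumption}

These are the assumptions of \cite{LLC}. An \emph{instance} is a loss and a placement of data that satisfy them. No similarity between the local datasets is assumed. Throughout, $\Gamma\ge1$ and $B$ is a positive integer.

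\subsection{Main theorems}

In the two upper bounds, a \emph{vector} occupies $O(d\log(Nd\Gamma))$ bits.

\begin{theorem}[Every network]\label{thm:tree}
Let $B\le m$. With the tree schedule, CONVEY succeeds on every instance with probability at least $9/10$. It makes $O(N+\sqrt N\,\Gamma)$ IFO calls in total and takes
\[
O\big(D+\sqrt{D/B}\;\Gamma\big)
\]
rounds. Each state holds at most $B$ samples and $O(1)$ vectors, except that the leader holds $O(\log N)$ vectors.
\end{theorem}

By \eqref{eq:diam}, the coefficient of $\Gamma$ is $\widetilde O((1-\alpha)^{-1/4})$ for $B=1$.

\begin{theorem}[Networks with a routing]\label{thm:multi}
Suppose $\cG$ has a $(\psi,\Lambda)$-routing. With the multiscale schedule, CONVEY succeeds on every instance with probability at least $4/5$. It makes $O(N+\sqrt N\,\Gamma)$ IFO calls in total and takes
\[
R=O\bigg(\Lambda+D+\Big(\frac{\psi\log^2N}{\sqrt B}+\frac D{\sqrt N}\Big)\Gamma\bigg)
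\]
rounds. Each state holds at most $B+\log_2(10nR)$ samples, and as many vectors as in Theorem~\ref{thm:tree}.
\end{theorem}

One more full gradient checks the output. Running with accuracy $\epsilon/4$ and repeating upon failure therefore gives $\|\nabla f(\xout)\|^2\le\epsilon$ with certainty, at the same expected cost up to constants.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\Gamma\ge2$, $Q\ge1$, $B\le m/1000$, and
\[
\kappa\ge C\log(N\Gamma Q),\qquad d\ge C\,\Gamma\sqrt N\log(N\Gamma Q).
\]
Consider an $R$-round $B\kappa$-bit protocol that makes at most $Q$ IFO calls per agent per round and succeeds on every instance with probability at least $2/3$.
\begin{enumerate}
\item[(a)] On every connected graph, $R\ge c\,\big(D+\chi\Gamma/\sqrt B\big)$.
\item[(b)] On the path, $R\ge c\min\{(n\Gamma)^{2/3}B^{-1/3},\,N/B\}$ even if the agents also have unlimited private memory.
\end{enumerate}
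\end{theorem}

The budget $Q$ enters only through its logarithm, so the theorem allows very large amounts of local computation. Taking $\Gamma=n^{1/2+\delta}$ in part (b) shows that, for large $m$ and $B=\widetilde O(1)$, even unlimited memory cannot give $\widetilde O(n+n^{1/2-\delta}\Gamma)$ rounds on the path.

The next proposition connects the upper and lower bounds. Relations like part (b) between growth and effective resistance are known \cite{TT}; we include a short proof.

\begin{proposition}[Vertex-transitive graphs]\label{prop:routes}
Let $\cG$ be vertex-transitive, with degree $k$ and adjacency matrix $A$.
\begin{enumerate}
\item[(a)] $\cG$ has a $(6\chi,4D)$-routing, and $D/\sqrt n\le2\chi$.
\item[(b)] Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be the eigenvalues of $W=(I+A)/(k+1)$, and let $\tau=\frac1n\sum_{i\ge2}(1-\lambda_i)^{-1}$. Then $\chi/2\le\sqrt\tau\le Ck\chi\log(2D)$.
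\end{enumerate}
\end{proposition}

\begin{corollary}[Optimal round complexity]\label{cor}
Let the parameters be as in Theorem~\ref{thm:lower}, with $Q\ge24N$ and $B\kappa\ge C(\kappa+d)\log^2(Nd\Gamma)$. On the path, the optimal number of rounds of a $B\kappa$-bit protocol is
\[
\Theta\big(n+\sqrt{n/B}\;\Gamma\big).
\]
Up to a factor $O(\log^2N)$, it is
\begin{itemize}
\item $D+\chi\Gamma/\sqrt B$ on every vertex-transitive graph;
\item $\sqrt n+\Gamma/\sqrt B$ on the $\sqrt n\times\sqrt n$ grid;
\item $1+\Gamma/\sqrt{nB}$ on an Erd\H{o}s--R\'enyi graph with fixed edge probability $p_0>0$, with probability tending to one and constants depending on $p_0$.
\end{itemize}
In each case CONVEY attains the upper bound with $O(N+\sqrt N\,\Gamma)$ IFO calls.
\end{corollary}

The path has mixing matrices with $1-\alpha\asymp n^{-2}$, so the exponent $1/4$ of the spectral gap is optimal.

\section{Conclusions}\label{sec:end}

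The factor $(1-\alpha)^{-1/2}$ in decentralized nonconvex empirical risk minimization is the price of keeping data in place. With messages and memories of essentially the same size, the optimal factor is $(1-\alpha)^{-1/4}$ in the worst case, and it is determined by volume growth on vertex-transitive networks. Two questions remain open. Our bounds need not match on irregular graphs, such as two cliques joined by a long path. With unlimited private memory, Theorem~\ref{thm:tree} and Theorem~\ref{thm:lower}(b) differ for large $\Gamma$.

\appendix

\section{Proof of Theorem \ref{thm:tree}}

We first analyze Algorithm~\ref{alg} without reference to the network.

\begin{lemma}[Convergence and cost]\label{lem:conv}
Under \eqref{eq:w}, Algorithm~\ref{alg} succeeds with probability at least $9/10$ and makes $O(N+\sqrt N\,\Gamma)$ IFO calls. It needs to store $O(\log N)$ vectors. All vectors and partial sums can be represented with $O(d\log(Nd\Gamma))$ bits.
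\end{lemma}

\begin{proof}
Note that $\sqrt N\le2^J<2\sqrt N$ and $T=O(\Gamma)$.

\emph{Estimation error.} For a step $t$ of level $j<J$, let
\[
\xi_t=\frac1{b_j}\sum_{z\in\cZ_t}\big(\nabla\ell(x_t;z)-\nabla\ell(x_{t-2^j};z)\big)-\big(\nabla f(x_t)-\nabla f(x_{t-2^j})\big).
\]
The two points are determined by earlier batches and are at most $2^j\eta$ apart. Hence $\xi_t$ has mean zero given those batches, and
\[
\E\|\xi_t\|^2\le L^24^j\eta^2/b_j=L^2\eta^2/w_j.
\]
Passing from $t$ to $t-2^j$ strictly increases the level. So $e_t=v_t-\nabla f(x_t)$ is a sum of terms $\xi_s$, over a deterministic set of steps with distinct levels, plus rounding errors. The terms $\xi_s$ are orthogonal, so their sum has second moment at most $4L^2\eta^2$. The number of rounded terms is at most $N+4^J\sum_{k\ge1}k^24^{-k}\le4N$, and their total error is at most $4N\mu\sqrt d=L\eta$. Therefore $\E\|e_t\|\le3L\eta$.

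\emph{Descent.} The step $s_t=x_{t+1}-x_t$ satisfies $\|s_t\|\le\eta$. Since $\nu\sqrt d=\eta/2$, it also satisfies $\langle v_t,s_t\rangle\le-\eta\|v_t\|/2$. By smoothness,
\[
f(x_{t+1})\le f(x_t)-\frac\eta2\|v_t\|+\eta\|e_t\|+\frac{L\eta^2}2\le f(x_t)-\frac\eta2\|\nabla f(x_t)\|+\frac{3\eta}2\|e_t\|+\frac{L\eta^2}2.
\]
Summing over $t$ gives
\[
\E\|\nabla f(\xout)\|\le\frac{2\Delta}{\eta T}+10L\eta\le12L\eta=\frac{\sqrt\epsilon}{10},
\]
and Markov's inequality gives the success probability.

\emph{IFO calls.} At most $T/2^j$ steps $t\ge1$ have level $j$. The number of calls is thus at most
\[
N+\frac{NT}{2^J}+2T\sum_{j<J}2^j(J-j)^2\le N+25\sqrt N\,T.
\]

\emph{Storage.} After step $t$ it suffices to keep the output candidate and the pairs $(x_s,v_s)$ with $s=2^j\lfloor t/2^j\rfloor$, $j<J$. We have $x_t\in\nu\mathbb Z^d$ and $\|x_t\|\le\eta T$. We also have $v_t\in\mu\mathbb Z^d$ and, because $\|\nabla f(0)\|\le\sqrt{2L\Delta}$,
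\[
\|v_t\|\le\sqrt{2L\Delta}+L\eta T+L\eta\le4L\eta T.
\]
The coordinates of $v_t/\mu$ are therefore integers of absolute value at most $16NT\sqrt d$. Partial sums may be larger, but they can be stored modulo an integer exceeding $32NT\sqrt d$, and $v_t$ is still recovered exactly.
\end{proof}

\paragraph{The tree schedule.}
Fix a leader and a breadth-first tree rooted at it. Choose $h$ with $4^h\le BD<4^{h+1}$. Since $BD<N$, we have $h<J$. Let
\[
w_j=\min\{(1+|j-h|)^2,\ (J-j)^2\}.
\]
Then $\sum_j1/w_j\le3\cdot\frac{\pi^2}6-1<4$, so \eqref{eq:w} holds. Divide the steps into blocks of $2^h$, each starting at a multiple of $2^h$.

The first step of a block has level at least $h$. The leader broadcasts the query points down the tree, each agent evaluates the terms that it owns, and the results are added up the tree. This takes $O(D)$ rounds and three vectors per state.

The rest of the block has at most $2^{h-1-j}$ steps of each level $j<h$. Together they need at most
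\[
\sum_{j<h}2^{h-1-j}4^j(1+h-j)^2\le\frac{4^h}2\sum_{k\ge1}2^{-k}(1+k)^2=\frac{11}2\,4^h\le6BD
\]
samples. Assign these samples, in the order of use, to the next $6D$ rounds, with at most $B$ due in each round. The leader evaluates each sample when it is due and discards it.

Suppose a sample is due in round $u$ and its owner has depth $k\ge1$. It enters the owner's state in round $u-k$ and moves one edge up the tree per round, so the leader reads it in round $u$. The state of an agent of depth $k'$ in round $u'$ then contains only samples due in round $u'+k'$, and there are at most $B$ of them. The timetable is a function of the seed, so no control messages are needed. Delaying the first block by $D$ rounds makes all departure times positive.

The number of rounds is $O(D\lceil T/2^h\rceil)=O(D+\sqrt{D/B}\,\Gamma)$. Lemma~\ref{lem:conv} gives the other claims. \qed

\section{Proof of Theorem \ref{thm:multi}}

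Let $w_j=\min\{J,(J-j)^2\}$, which satisfies \eqref{eq:w}, and put
\[
\beta=\frac B{12J},\qquad\rho_j=\psi\sqrt{J4^j/\beta}=2^j\rho_0,\qquad\rho_0=\psi J\sqrt{12/B}.
\]
Let $h$ be the least $j\in\{0,\dots,J-1\}$ with $\rho_j\ge1$, or $h=J$ if there is none. Stop each walk of the routing at its first visit to $U_r$.

To \emph{deliver a random sample to $U_r$ in round $u$}, draw a walk $(Y_0,\dots,Y_S)$ for radius $r$ and a uniform sample of agent $Y_0$. This sample is uniform in $\cM$. For $s<S$ it occupies the state of $Y_s$ in round $u-S+s$. Agent $Y_S$ reads and evaluates it in round $u$. All draws are independent and are taken from the seed.

\paragraph{The multiscale schedule.}
After a delay of $\Lambda$ rounds, process the steps in blocks of $2^h$ as before. Let $j\ge h$ be the level of the first step of a block.
\begin{itemize}
\item If $j=J$, compute the full gradient on a breadth-first tree in $O(D)$ rounds.
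\item If $j<J$, let $r=\lceil\rho_j\rceil\le2\rho_j$. Spend $r$ rounds broadcasting the two query points in $U_r$. Deliver each of the $b_j$ samples to $U_r$ in an independent, uniformly chosen round among the next $r$. Each agent of $U_r$ keeps the sum of the terms it evaluates. Spend $r$ more rounds adding these sums toward the leader.
\end{itemize}
Then, in a single round, deliver all samples for the remaining steps of the block to $U_1=\{o\}$, where the leader performs these steps. If $h\ge1$, the number of these samples is at most
\begin{equation}\label{eq:low}
\sum_{j<h}2^{h-1-j}J4^j<2J4^{h-1}=2\beta\rho_{h-1}^2/\psi^2<2\beta/\psi^2.
\end{equation}

\paragraph{Rounds.}
The length of the schedule is at most
\[
\Lambda+O(D)\Big(1+\frac T{2^J}\Big)+\sum_{h\le j<J}\frac T{2^j}\cdot6\rho_j+\Big\lceil\frac T{2^h}\Big\rceil.
\]
The sum over $j$ is at most $6J\rho_0T$. In the last term, either $h=J$ or $2^{-h}\le\rho_0$. This gives the stated bound on $R$.

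\paragraph{Congestion.}
Fix an agent $i$ and a round $u$, and let $X$ be the number of samples in the state of $i$ in that round. Consider a level $h\le j<J$, with radius $r$. The delivery windows of its steps are disjoint, so at most $b_j/r$ of its samples are due in any one round, in expectation. Walks are independent of due rounds. A sample due in round $u+k$ is counted in $X$ exactly when $1\le k\le S$ and $Y_{S-k}=i$. This level therefore contributes at most
\[
\frac{b_j}r\sum_{k\ge1}\Pr(S\ge k,\ Y_{S-k}=i)\le\frac{b_j}r\cdot\frac{\psi^2}r\le\beta
\]
to $\E X$. Here the sum is zero for $i\in U_r$, since the walks are stopped. By \eqref{eq:low} and the same argument with $r=1$, the levels below $h$ contribute at most $2\beta$ together. Hence $\E X\le2J\beta=B/6$.

The variable $X$ is a sum of independent indicators, one per drawn sample. The Chernoff bound gives $\Pr(X\ge y)\le(e\,\E X/y)^y\le2^{-y}$ for all $y\ge B$. Take $y=B+\log_2(10nR)$ and a union bound over agents and rounds. With probability at least $9/10$ no state overflows, and the schedule executes Algorithm~\ref{alg} exactly. Otherwise the protocol gives up, which all agents can decide from the seed. Lemma~\ref{lem:conv} completes the proof. \qed

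\section{Proof of Theorem \ref{thm:lower}}

The hard function is a chain of stages. Passing a stage requires evaluating most of $K$ different samples, and $K$ is chosen so that no ball of radius $r$ owns or can store that many. Each stage then takes $r$ rounds.

\subsection{The diameter term}

Some agent $i$ is at distance at least $D/2$ from the output agent. Let $\ell(x;z)=\frac L2\|x\|^2+\zeta(z)\langle e,x\rangle$, where $e$ is a unit vector and $\zeta$ takes the values $0$ and $\pm2n\sqrt\epsilon$. Give agent $i$ samples that all have the same nonzero value of $\zeta$, and give all other agents samples with $\zeta=0$.

The two resulting instances have $\nabla f(x)=Lx\pm2\sqrt\epsilon\,e$ and gap $2\epsilon/L\le\Delta$. No point is successful for both. If $R\le D/2$, the output does not depend on the data of $i$, so one instance has success probability at most $1/2$. Thus
\begin{equation}\label{eq:half}
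R>D/2,
\end{equation}
with or without private memory.

\subsection{The hard function}

Fix positive integers $H,K,p$. Write $x=(x_1,\dots,x_H)$ with $x_j\in\R^{Kp}$, and split the coordinates of $\R^{Kp}$ into $K$ groups of size $p$. Let $u_{j,k}$ have independent uniform entries $\pm p^{-1/2}$ on group $k$ and vanish elsewhere. Define
\[
\theta_j=\frac1{\sqrt K}\sum_{k=1}^Ku_{j,k},\qquad\pi(y)=\frac y{\sqrt{1+\|y\|^2}},\qquad a_j(x)=\langle\theta_j,\pi(x_j)\rangle,\qquad a_0=1.
\]
Each $\theta_j$ is a unit vector. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Put $C_\Psi=1+2\max\Psi'$ and $\gamma=1/(400C_\Psi)$. The components and their average are
\begin{align}
\Phi_k(x)&=\frac\gamma2\|x\|^2-\sum_{j=1}^H\Psi(a_{j-1}(x))\Big(1+\sqrt K\,\langle u_{j,k},\pi(x_j)\rangle\Big),\label{eq:phi}\\
\Phi(x)&=\frac1K\sum_{k=1}^K\Phi_k(x)=\frac\gamma2\|x\|^2-\sum_{j=1}^H\Psi(a_{j-1}(x))\big(1+a_j(x)\big).\notag
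\end{align}

\begin{lemma}[Properties of the chain]\label{lem:chain}
There are absolute constants $C_1\ge1\ge c_1>0$ such that each $\Phi_k$ is $C_1\sqrt K$-smooth, $\Phi(0)-\inf\Phi\le2H$, and $\|\nabla\Phi(x)\|\ge c_1$ whenever $a_H(x)\le0.8$.
\end{lemma}

\begin{proof}
Let $\omega=(1+\|y\|^2)^{-1/2}$ and $\pi=\pi(y)$. For a unit vector $u$, the function $\phi(y)=\langle u,\pi(y)\rangle$ satisfies $|\phi|\le1$ and
\[
\nabla\phi=\omega(u-\phi\pi),\qquad\nabla^2\phi=-\omega^2\big(u\pi^\top+\pi u^\top+\phi I-3\phi\,\pi\pi^\top\big).
\]
So each summand in \eqref{eq:phi} has Hessian of norm $O(\sqrt K)$. Each block appears in at most two summands, which proves smoothness. The gap bound follows from $\Phi(0)=-1$ and $\Phi\ge-2H$.

Suppose $a_H(x)\le0.8$, and let $j\ge1$ be the least index with $a_j(x)<0.9$. Write $y=x_j$ and $a=a_j(x)$. Since $\Psi(a_{j-1})=1$, the gradient in block $j$ is
\[
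g=\gamma y-\zeta\omega(\theta_j-a\pi),
\]
where $\zeta=1+\Psi'(a)(1+a_{j+1})$ if $j<H$ and $\zeta=1$ if $j=H$. In both cases $1\le\zeta\le C_\Psi$. We compute
\[
-\langle g,\theta_j\rangle=\zeta\omega(1-a^2)-\gamma a/\omega,\qquad\langle g,y\rangle=\gamma\|y\|^2-\zeta a\omega^2.
\]
First let $\omega^2\ge10\gamma$. For $0\le a<0.9$, the first expression is at least $0.19\omega-0.09\omega=0.1\omega$. For $a<0$ it is at least $\omega^3$, because $1-a^2\ge1-\|\pi\|^2=\omega^2$. Hence $\|g\|\ge0.1(10\gamma)^{3/2}$.

Now let $\omega^2<10\gamma$. Then $\gamma\|y\|^2>0.1-\gamma\ge1/20$ and $\zeta a\omega^2\le1/40$. So $\langle g,y\rangle\ge\gamma\|y\|^2/2$, and $\|g\|\ge\gamma\|y\|/2\ge\frac12\sqrt{\gamma/20}$.
\end{proof}

\subsection{The random instance}

Let $r$ attain the maximum in \eqref{eq:chi}; note that $r\le D$. Put
\[
V=V(r),\quad K=100BV,\quad\sigma=\frac{2C_1\sqrt{K\epsilon}}{c_1L},\quad c_2=\frac{c_1^2}{8C_1},\quad H=\Big\lfloor\frac{c_2\Gamma}{\sqrt K}\Big\rfloor.
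\]
Then $K\le N/10$. We will prove that
\begin{equation}\label{eq:goal}
R>rH.
\end{equation}
We may assume $H\ge1$. Let $p=\lceil C_2\log(N\Gamma Q)\rceil$ for a large constant $C_2$. The hypothesis on $d$ gives $HKp\le d$, and the loss will ignore the remaining coordinates.

Independently of the vectors $u_{j,k}$, draw distinct nonzero strings $z_1,\dots,z_K\in\{0,1\}^\kappa$ uniformly at random. We call them \emph{keys}. Define
\[
\ell(x;z_k)=\frac{L\sigma^2}{C_1\sqrt K}\,\Phi_k(x/\sigma),\qquad\ell(x;z)=0\quad\text{if $z$ is not a key}.
\]
List the $N$ data positions agent by agent, and let $q=\lfloor N/K\rfloor\ge10$. Fill the first $q$ positions with $z_1$, the next $q$ with $z_2$, and so on up to $z_K$. Fill the remaining positions with the zero string. Then
\[
f(x)=\frac{qK}N\cdot\frac{L\sigma^2}{C_1\sqrt K}\,\Phi(x/\sigma),\qquad\frac{10}{11}\le\frac{qK}N\le1.
\]
By Lemma~\ref{lem:chain}, Assumptions~\ref{as:1} and~\ref{as:2} hold, and $\|\nabla f(x)\|>\sqrt\epsilon$ whenever $a_H(x/\sigma)\le0.8$. From now on we measure all points in units of $\sigma$.

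Each agent owns at most $m/q+2$ different keys. A ball $\ball(i,r-1)$ has at most $\min\{n/2,V\}$ agents, so the number of keys owned in it is at most
\begin{equation}\label{eq:own}
\frac N{2q}+2V\le0.55K+0.02K=0.57K.
\end{equation}

\subsection{One stage per window}

Suppose $R\le rH$. For $1\le j\le H$, \emph{window $j$} consists of rounds $(j-1)r+1,\dots,jr$; the agents are idle after round $R$. Treat the output as one more IFO call. A call in window $j$ at a point $x$ is \emph{premature} if $a_l(x)>0.8$ for some $l\ge j$.

In the \emph{ideal execution}, calls in window $j$ are answered as if the sum in \eqref{eq:phi} ended at index $j$. We may assume that the protocol is defined, and respects the budget $Q$, for arbitrary states and oracle answers. Since $\Psi=\Psi'=0$ on $(-\infty,0.8]$, a call that is not premature gets the same answer in both executions. Thus, if the ideal execution has no premature call, it coincides with the real one, and the protocol fails. We show that this happens with probability at least $0.9$. Everything below refers to the ideal execution.

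The \emph{cone} of agent $i$ in window $j$ consists of the computations of the agents of $\ball(i,r-s)$ in round $(j-1)r+s$, for $1\le s\le r$. It contains every call made by $i$ in that window. With access to the oracle, it can be simulated sequentially from the seed, the data of $\ball(i,r-1)$, and the states of $\ball(i,r)$ at the start of the window. These states form a string of at most $B\kappa V$ bits. For every value of this string, the simulation makes at most $\bar Q=N^2(Q+1)$ calls. The hypothesis on $\kappa$ ensures $2K\bar Q\le2^{\kappa/2}$.

\begin{lemma}[A cone uses few keys]\label{lem:keys}
With probability at least $1-2^{-\kappa/2}$, the calls of a given cone use at most $0.6K$ different keys.
\end{lemma}

\begin{proof}
Condition on the seed, all vectors $u_{l,k}$, and the keys owned in $\ball(i,r-1)$. Call the other keys \emph{foreign}. Fix a string of initial states and run the simulation from it. At each call $(x,z)$, reveal which key $z$ equals, if any. This determines the answer.

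Given the history, the foreign keys not yet found are uniformly placed among the strings that are nonzero, not owned in the ball, and not yet tried. There are at least $2^\kappa-1-K-\bar Q\ge2^{\kappa-1}$ such strings. So each call finds a new foreign key with conditional probability at most $2K/2^\kappa$. The probability of finding $3BV$ foreign keys is at most
\[
\big(2K\bar Q/2^\kappa\big)^{3BV}\le2^{-3B\kappa V/2}.
\]
The actual initial states may depend on the foreign keys, but they equal one of at most $2^{B\kappa V}$ strings. By a union bound over these strings, the cone finds fewer than $3BV=0.03K$ foreign keys, except with probability $2^{-B\kappa V/2}\le2^{-\kappa/2}$. Now add \eqref{eq:own}.
\end{proof}

\begin{lemma}[Few keys give a small alignment]\label{lem:align}
Fix a cone in window $j$ and an index $s\le\bar Q$. Let $x$ be the point of the $s$th call of the cone, if there is one, and let $\mathcal K$ be the set of indices of keys used in its earlier calls. Except with probability $He^{-Kp/5000}$,
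\[
a_j(x)\le\sqrt{|\mathcal K|/K}+0.02\qquad\text{and}\qquad a_l(x)\le0.02\quad\text{for all }l>j.
\]
\end{lemma}

\begin{proof}
Condition on the seed, the keys, and the vectors $u_{l,k}$ with $l<j$. This determines the ideal execution before window $j$. Within the window, a call with key $z_k$ depends on the remaining randomness only through $u_{j,k}$. Reveal this vector when the cone first uses $z_k$.

Just before the $s$th call, $x$ and $\mathcal K$ are determined by what has been revealed, and all unrevealed signs are independent and uniform. The part $K^{-1/2}\sum_{k\in\mathcal K}u_{j,k}$ of $\theta_j$ has norm $\sqrt{|\mathcal K|/K}$, and contributes at most this much to $a_j(x)$. The rest of $a_j(x)$ is a sum of independent signs whose coefficients have squared sum at most $1/(Kp)$. The same is true of $a_l(x)$ for $l>j$. By Hoeffding's inequality, each of these at most $H$ sums exceeds $0.02$ with probability at most $e^{-Kp/5000}$.
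\end{proof}

There are $nH$ cones, and $\sqrt{0.6}+0.02<0.8$. By the two lemmas, a premature call occurs with probability at most
\[
nH\big(2^{-\kappa/2}+\bar QHe^{-Kp/5000}\big)\le0.1,
\]
provided $C_2$ and $C$ are large enough; here we use $H\le\Gamma$. By averaging, some fixed instance has success probability at most $0.1$. This contradiction proves \eqref{eq:goal}.

\subsection{Completing the proof}

\paragraph{Part (a).}
By \eqref{eq:half}, $2R>D\ge r$. Together with \eqref{eq:goal} this gives
\begin{equation}\label{eq:final}
3R>r(H+1)>\frac{c_2r\Gamma}{\sqrt K}.
\end{equation}
The right side equals $c_2\chi\Gamma/(10\sqrt B)$. Combining this with \eqref{eq:half} proves (a).

\paragraph{Part (b).}
Assume $R\le N/(2000B)$, as otherwise there is nothing to prove. Repeat the argument with $r=\max\{1,\lfloor n/4\rfloor\}$ and with $V=2R$ in place of $V(r)$. We still have $K\le N/10$. The bound \eqref{eq:own} still holds, because $|\ball(i,r-1)|\le n/2\le2R$ by \eqref{eq:half}.

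The bound on memory was used only in Lemma~\ref{lem:keys}. On the path, the interval $\ball(i,r-1)$ has at most two outside neighbors. Their states over all $R$ rounds form a string of at most $2RB\kappa=B\kappa V$ bits. From this string, the seed and the data of the interval, one can simulate the entire history of the interval, including its private memories, with at most $\bar Q$ calls. The proof of Lemma~\ref{lem:keys} applies to this simulation, whose calls include those of the cone. So \eqref{eq:final} holds with $K=200BR$, which gives $R^{3/2}\ge c\,n\Gamma/\sqrt B$. \qed

\section{Proof of Proposition \ref{prop:routes}}

\paragraph{Part (a).}
All balls of a given radius have the same size. Let $1\le r\le D$ and $r'=\lceil r/2\rceil$. The balls of radius $r'-1$ around two agents at distance $D$ are disjoint, so $V(r'-1)\le n/2$. Hence
\begin{equation}\label{eq:vol}
\frac1{V(r)}\le\frac1{V(r')}\le\frac{\chi^2}{r'^2}\le\frac{4\chi^2}{r^2}.
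\end{equation}
The case $r=D$ gives $D/\sqrt n\le2\chi$.

A \emph{leg of length $s$} from an agent $i$ picks a uniform target in $\ball(i,s)$, follows a uniformly random shortest path to it, and waits there until $s$ steps have passed. The transition matrix from the start of a leg to any fixed step of it is invariant under automorphisms. Its column sums are therefore equal, so it is doubly stochastic. In particular, applying it does not increase the largest atom of a distribution.

Fix $1\le r\le D$. Start at a uniform agent of $U_r$ and take legs of lengths $r,2r,4r,\dots$, stopping after the first leg of length at least $D$. The endpoint is uniform, and the total length is at most $4D$. We claim that after each step of the leg of length $2^lr$, the largest atom of the position is at most
\begin{equation}\label{eq:atom}
16\chi^2/(2^lr)^2.
\end{equation}
For $l\ge1$, the leg starts from a distribution with atoms at most $1/V(2^{l-1}r)$. For $l=0$ and $r\ge2$, it starts with atoms $1/V(r-1)$. For $l=0$ and $r=1$, its single step ends with atoms $1/V(1)$. In each case \eqref{eq:atom} follows from \eqref{eq:vol}.

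The expected number of visits to an agent outside $U_r$ is thus at most $\sum_{l\ge0}16\chi^2/(2^lr)=32\chi^2/r$. Reversing the walk gives the routing.

\paragraph{Part (b).}
By transitivity, every diagonal entry of the pseudoinverse of $I-W$ equals $\tau$. Writing $\bar g$ for the mean of a function $g$ on the agents, we get
\[
\tau=\max_{g\text{ nonconstant}}\frac{(g(o)-\bar g)^2}{\mathcal E(g)},\qquad\mathcal E(g)=g^\top(I-W)g=\frac1{k+1}\sum_{\text{edges }\{i,i'\}}(g(i)-g(i'))^2.
\]
For the lower bound, let $r$ attain \eqref{eq:chi} and take $g(i)=\max\{r-\dist(o,i),0\}$. Then $g(o)-\bar g\ge r/2$ and $\mathcal E(g)\le V(r)$, so $\tau\ge\chi^2/4$.

For the upper bound, let $X_0=o,X_1,\dots$ be the walk from part (a) with $r=1$, before reversal. Let $p_s$ be the largest atom of $X_s$. The endpoint is uniform, so the Cauchy--Schwarz inequality and \eqref{eq:atom} give
\[
|g(o)-\bar g|\le\sum_s\E|g(X_{s+1})-g(X_s)|\le\sqrt{2(k+1)\mathcal E(g)}\sum_s\sqrt{p_s},\qquad
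\sum_s\sqrt{p_s}\le1+4\chi(\lceil\log_2D\rceil+1).
\]
Finally, $1\le\chi\sqrt{k+1}$ by taking $r=1$ in \eqref{eq:chi}. \qed

\section{Proof of Corollary \ref{cor}}

The lower bounds come from Theorem~\ref{thm:lower}(a). For the upper bounds, apply Theorem~\ref{thm:tree} or~\ref{thm:multi} with $\lfloor B/2\rfloor$ in place of $B$. The hypothesis on $B\kappa$ leaves room for the vectors and the logarithmically many extra samples. In one round, an agent evaluates at most its own data, one batch, or the batches of one block below level $h$. Each of these costs at most $2^J\sum_{j<J}2^j(J-j)^2\le24N$ calls, or $m$ calls in the first case, so the budget $Q$ is respected.

\paragraph{Path.} The radius $r=\max\{1,\lfloor n/4\rfloor\}$ has $V(r-1)\le n/2$ and $V(r)\le3r$. So $\chi\ge c\sqrt n$, which matches Theorem~\ref{thm:tree}.

\paragraph{Vertex-transitive graphs.} Use Proposition~\ref{prop:routes}(a) in Theorem~\ref{thm:multi}, and note that $D/\sqrt N\le2\chi/\sqrt m\le2\chi/\sqrt B$.

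\paragraph{Grid.} Let $n=a^2$. Taking $r=1$ gives $\chi\ge1/\sqrt5$. The torus $\mathbb Z_{2a}^2$ has $V(r)\ge cr^2$ for $r$ up to its diameter $2a$, so it has an $(O(1),8a)$-routing. Fold each coordinate by $y\mapsto\min\{y,2a-1-y\}$. This map is four-to-one onto the grid and does not increase distances. Hence it maps walks to walks, preserves the uniform distribution, and maps $U_r$ into $U_r$. It multiplies the bound on expected visits by at most four. The grid therefore has an $(O(1),8a)$-routing as well, and $D/\sqrt N\le2/\sqrt B$.

\paragraph{Erd\H{o}s--R\'enyi graph.} Taking $r=1$ gives $\chi\ge n^{-1/2}$. By the Chernoff bound, with probability tending to one, every two agents have at least $p_0^2n/2$ common neighbors. In that case $D\le2$. Send each agent other than $o$ to $o$ through a uniformly chosen common neighbor. Every agent other than $o$ is then visited at most $1/n+2/(p_0^2n)$ times in expectation. This is an $(O(n^{-1/2}),2)$-routing, and $D/\sqrt N\le2/\sqrt{nB}$. \qed

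\end{document}
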